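\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Proof of the Multiple Threshold Decoding Bound for LDPC Codes over GF(q)}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study regular LDPC codes over $GF(q)$ with column weight $\ell$ in which every non-zero vector of weight $W \leq W^*$ has syndrome weight above $W\ell/2$. Frolov and Zyablov estimated the radius of the multiple threshold majority decoder for such codes. A short proof of their theorem is given for every sequence of thresholds. It follows a single decreasing quantity, which is bounded at each stage in terms of the initial number of errors. The same proof gives a larger radius: with all thresholds it exceeds $0.645\,W^*$, while the earlier estimate tends to $2^{-2/3}W^* \approx 0.630\,W^*$ as $\ell$ grows. For fixed degrees and $q$ the complexity at length $N$ is $O(N \log N)$, provided the decoder skips the symbols it would leave unchanged.
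\end{abstract}

\section{Introduction}

This paper is concerned with majority decoding of LDPC codes \cite{G,T} over $\F_q$. The decoder of \cite{FZ10} extends the bit-flipping algorithm \cite{ZP,SS}: it changes one symbol at a time, whenever this lowers the syndrome weight. Suppose that each symbol takes part in $\ell$ checks and that every error vector of weight $0 < W \leq W^*$ violates more than $W\ell/2$ checks. It is shown in \cite{FZ10} that such codes exist with $W^*$ linear in the length $N$, and that the decoder then corrects $W^*/2$ errors.

The radius grows if the decoder first accepts only large reductions of the syndrome weight and then lowers its threshold. This idea is due to Kovalev \cite{K} in the binary case. Frolov and Zyablov \cite{FZ15,FZ17} carried it over to $\F_q$, and their main result \cite[Theorem~3]{FZ15} estimates the radius for an arbitrary sequence of thresholds.\footnote{Our comparison is with the text of \cite{FZ15}. We know \cite{FZ10}, \cite{K} and the journal version \cite{FZ17} only from their abstracts and from \cite{FZ15}.} Their proof divides the checks into three classes and counts edges, which bounds the syndrome weight at the end of a stage by the \emph{current} number of errors. That number is not monotone. The decoder is therefore followed in a plane, and a polygon of correctable points is built one vertex after another. For the complexity they refer to \cite{FZ10}.

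We give a shorter, self-contained proof of this theorem. The new ingredient is a subadditivity inequality (Lemma~\ref{lem::stop}) which replaces the edge count and holds for an arbitrary test vector. Testing against the \emph{initial} error vector bounds each stage independently of the others. No planar region and no induction over the stages are then needed, and the radius comes from one telescoping sum. The same proof yields a radius that is strictly larger whenever two or more thresholds are used (Theorem~\ref{thm::better}). For fixed degrees and $q$ we also prove the complexity bound $O(N\log N)$, for an implementation that skips the symbols it would leave unchanged. Remark~\ref{rem::idle} shows that this skipping is necessary.

Three standard ideas are borrowed. As in \cite{SS,FZ10,FZ15}, we show that the number of errors never reaches $W^*$. As in \cite{SS}, the decoder keeps a record of the replaceable symbols. Finally, we bound the number of steps of a decreasing process by distance divided by speed, as in \cite{KUW} and in drift analysis \cite{L}.

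\section{Preliminaries}

Let $\bH$ be an $M \times N$ parity-check matrix over $\F_q$ with $\ell$ non-zero entries in each column and $n_0$ in each row. Equivalently, the Tanner graph is regular and the constituent codes are single parity-check codes. We denote the columns by $\bh_1, \ldots, \bh_N$, write all vectors as columns, and use $|\cdot|$ for the Hamming weight. In complexity estimates $q$, $\ell$ and $n_0$ are constants and a memory access has unit cost.

If a word $\br$ is a codeword plus an error vector $\be$, then its syndrome is $\bS = \bH\br = \bH\be$. Clearly $|\bH\bx| \leq \ell|\bx|$ for every $\bx$. As in \cite{FZ15}, the only assumption on the code is that
\begin{equation}\label{eq::syndrome}
2|\bH\bx| > \ell|\bx| \quad \text{whenever } 0 < |\bx| \leq W^*.
\end{equation}
Here $W^*$ is a weight, that is, a positive integer.\footnote{This is implicit in \cite{FZ15} and cannot be dropped. For $W^*$ just below $2$, a matrix with two equal columns satisfies (\ref{eq::syndrome}), and Theorem~\ref{thm::main} would assert that its code corrects one error.}

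\section{Single threshold majority decoding algorithm}

We recall the decoder of \cite{FZ10,FZ15}. Each of the $\ell$ checks containing $r_j$ sends a message, which we write as the element that must be added to $r_j$ to satisfy this check. So a message is zero exactly when its check is satisfied. Let $z$ be the number of zero messages. Let $v$ be a most frequent non-zero message and $a$ its multiplicity ($a = 0$ if there is none).

Adding $v$ to $r_j$ repairs $a$ checks, breaks $z$ checks and leaves the other checks of $r_j$ unsatisfied. Thus $a - z$ is the largest reduction of $|\bS|$ that a change of $r_j$ can produce. Algorithm~\ref{alg::single} makes this \emph{replacement} if $a - z$ exceeds an integer threshold $\theta$, where $0 \leq \theta < \ell$.

\begin{algorithm}
\caption{Majority decoding with threshold $\theta$}
\label{alg::single}
\begin{algorithmic}
\State $\bS \gets \bH\br$
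\Repeat
  \For{$j = 1, \ldots, N$}
    \State find $a$, $v$ and $z$ for $r_j$
    \If{$a - z > \theta$}
      \State $r_j \gets r_j + v$; \ $\bS \gets \bS + v\bh_j$
    \EndIf
  \EndFor
\Until{a whole pass makes no replacement}
\State \Return $\br$
\end{algorithmic}
\end{algorithm}

Each replacement lowers $|\bS|$ by at least $\theta + 1$, so the algorithm stops. When it does,
\begin{equation}\label{eq::local}
|\bS| - |\bS - \beta\bh_j| \leq \theta \quad \text{for all $j$ and all } \beta \in \F_q.
\end{equation}

\begin{lemma}\label{lem::stop}
If Algorithm~\ref{alg::single} with threshold $\theta$ stops with syndrome $\bS$, then for every $\bx \in \F_q^N$
\[
|\bS| + |\bH\bx| - |\bS - \bH\bx| \leq (\ell + \theta)|\bx|.
\]
\end{lemma}
\begin{IEEEproof}
Put $f(\bT) = |\bS| + |\bT| - |\bS - \bT|$. A coordinate with $S_m = 0$ contributes nothing to $f$. A coordinate with $S_m \neq 0$ contributes $0$ if $T_m = 0$, and $1$ or $2$ otherwise. Since $2 \leq 1 + 1$, we have $f(\bT + \bT') \leq f(\bT) + f(\bT')$ coordinate by coordinate. Now $\bH\bx$ is a sum of $|\bx|$ vectors of the form $\beta\bh_j$, and $f(\beta\bh_j) \leq \ell + \theta$ by (\ref{eq::local}).
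\end{IEEEproof}

\begin{remark}
If $\bx$ is the current error vector, then $\bH\bx = \bS$ and the inequality reads $2|\bS| \leq (\ell + \theta)|\bx|$. This special case is \cite[Lemma~2]{FZ15}.
\end{remark}

\begin{lemma}\label{lem::cost}
For every input and threshold, the replacements of Algorithm~\ref{alg::single} can be carried out, in the same order, with complexity $O(N \log N)$.
\end{lemma}
\begin{IEEEproof}
Store the positions with $a - z > \theta$ in a balanced search tree. Go from each replacement directly to the next stored position in cyclic order, and stop when the tree is empty. A replacement alters $\ell$ checks, so at most $\ell n_0$ positions must be re-examined, at total cost $O(\log N)$. There are at most $M \leq \ell N$ replacements, as each one lowers $|\bS|$.
\end{IEEEproof}

\section{Decoding with multiple thresholds}

Fix integers
\[
0 = \theta_1 < \theta_2 < \ldots < \theta_t < \theta_{t+1} = \ell, \quad t \geq 1.
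\]
The decoder of \cite{FZ15} is Algorithm~\ref{alg::multi}. We call its run with threshold $\theta_i$ \emph{stage} $i$, so stage $t$ comes first and stage $1$ last. Its complexity refers to the implementation in Lemma~\ref{lem::cost}.

\begin{algorithm}
\caption{Majority decoding with thresholds $\theta_1, \ldots, \theta_t$}
\label{alg::multi}
\begin{algorithmic}
\For{$i = t, t-1, \ldots, 1$}
  \State $\br \gets$ result of Algorithm~\ref{alg::single} on $\br$ with threshold $\theta_i$
\EndFor
\State \Return $\br$, and report failure if $\bH\br \neq \mathbf{0}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{FZ15}}]\label{thm::main}
Let the code satisfy (\ref{eq::syndrome}). Define $W_1 = W^*$ and
\[
W_{i+1} = W_i\,\frac{\ell + 3\theta_i + 2}{\ell + 2\theta_i + \theta_{i+1} + 2}, \quad 1 \leq i \leq t.
\]
Then Algorithm~\ref{alg::multi} corrects every error vector $\be$ of weight $W \leq W_{t+1}$, with complexity $O(N \log N)$.
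\end{theorem}
\begin{IEEEproof}
Put $d_i = \ell + 2\theta_i + 2$, $y_i = \theta_i W_i$ and $K = W^* - W$. The $W_i$ strictly decrease, and their recursion says that $y_{i+1} - y_i = d_i (W_i - W_{i+1})$. Hence
\begin{equation}\label{eq::levels}
\begin{gathered}
0 = y_1 < \ldots < y_{t+1}, \qquad y_i \geq \theta_i W, \\
\sum_{i=1}^{t} \frac{y_{i+1} - y_i}{d_i} \leq K.
\end{gathered}
\end{equation}

Let $\bS_k$ be the syndrome after $k$ replacements, counted over all stages, and let
\[
X_k = 2|\bS_k| - \ell(W + k).
\]
Then $X_0 \leq \ell W \leq y_{t+1}$, and a replacement in stage $i$ lowers $X$ by at least $d_i$. If stage $i$ ends with syndrome $\bS_k$, then Lemma~\ref{lem::stop} with $\bx = \be$, for which $\bH\bx = \bS_0$, gives
\begin{align*}
2|\bS_k| \leq |\bS_k| + |\bS_0| &\leq |\bS_k - \bS_0| + (\ell + \theta_i)W \\
&\leq \ell k + (\ell + \theta_i)W,
\end{align*}
that is, $X_k \leq \theta_i W \leq y_i$. So a replacement that starts with $X > y_i$ is made before stage $i$ ends. Its threshold is at least $\theta_i$, and it lowers $X$ by at least $d_i$.

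Let each replacement take one unit of time, during which $X$ falls at constant speed. We have shown that the speed above the level $y_i$ is at least $d_i$. The descent from $y_{i+1}$ to $y_i$ thus takes time at most $(y_{i+1} - y_i)/d_i$. By (\ref{eq::levels}), $X_K \leq 0$ if the decoder makes $K$ replacements. Consequently every $\bS_k$ with $k \geq K$ satisfies
\[
2|\bS_k| \leq 2|\bS_K| \leq \ell(W + K) = \ell W^*.
\]

A replacement changes the number of errors by at most one. A word with exactly $W^*$ errors could therefore occur only at a step $k \geq K$, where the last inequality contradicts (\ref{eq::syndrome}). So the number of errors stays below $W^*$, and the error vector $\bx$ of the output has $|\bx| < W^*$. The last threshold is $0$, so Lemma~\ref{lem::stop} gives $2|\bH\bx| \leq \ell|\bx|$. By (\ref{eq::syndrome}), $\bx = \mathbf{0}$.

The complexity follows from Lemma~\ref{lem::cost}, since $t \leq \ell$.
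\end{IEEEproof}

The numbers $y_i$ entered the proof only through (\ref{eq::levels}). Taking them as small as possible improves the radius.

\begin{theorem}[Larger radius]\label{thm::better}
Let the code satisfy (\ref{eq::syndrome}), and put
\[
\gamma = \sum_{i=1}^{t} \frac{\theta_{i+1} - \theta_i}{\ell + 2\theta_i + 2}.
\]
Then Algorithm~\ref{alg::multi} corrects every error vector of weight $W \leq W^*/(1 + \gamma)$, with complexity $O(N \log N)$. Moreover, $W^*/(1 + \gamma) \geq W_{t+1}$, with strict inequality for $t \geq 2$.
\end{theorem}
\begin{IEEEproof}
The case $W = 0$ is trivial. For $W > 0$ the numbers $y_i = \theta_i W$ satisfy (\ref{eq::levels}), because $\gamma W \leq W^* - W$, and the previous proof applies. To compare the radii, sum by parts:
\begin{align*}
W^* - W_{t+1} &= \sum_{i=1}^{t} \frac{\theta_{i+1}W_{i+1} - \theta_i W_i}{d_i} \\
&= \frac{\ell W_{t+1}}{d_t} + \sum_{i=2}^{t} \theta_i W_i \Bigl( \frac{1}{d_{i-1}} - \frac{1}{d_i} \Bigr).
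\end{align*}
Replacing every $W_i$ by $W_{t+1}$ turns the last line into $\gamma W_{t+1}$. This does not increase it, and decreases it if $t \geq 2$.
\end{IEEEproof}

\begin{corollary}\label{cor::all}
If the code satisfies (\ref{eq::syndrome}) and all thresholds $0, 1, \ldots, \ell - 1$ are used, then Algorithm~\ref{alg::multi} corrects every error vector of weight at most $\alpha W^*$, where
\[
\alpha = \Bigl( 1 + \sum_{j=1}^{\ell} \frac{1}{\ell + 2j} \Bigr)^{-1} > \frac{2}{2 + \ln 3} > 0.645.
\]
\end{corollary}
\begin{IEEEproof}
The sum is $\gamma$, and it is less than $\int_0^\ell du/(\ell + 2u) = \frac{1}{2}\ln 3$.
\end{IEEEproof}

\begin{remark}[Complexity of full passes]\label{rem::idle}
The bound $O(N \log N)$ is false if every pass is charged for all $N$ symbols. We give an example, which is not used elsewhere. Take $q = 2$, $\ell = 6$, $n_0 = 12$, all thresholds, and a Tanner graph obtained by matching the edge sockets uniformly at random. Three events then occur together with positive probability for large even $N$.
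\begin{itemize}
\item There are no multiple edges. The probability of this is bounded away from zero \cite{BBK}.
\item For some constant $\omega > 0$, every set of $w \leq \omega N$ symbols meets at least $4.8w$ checks. The probability of this tends to one \cite[Ch.~8]{RU}. At least $2 \cdot 4.8w - 6w = 3.6w$ checks then meet the set exactly once, so (\ref{eq::syndrome}) holds with $W^* = \lfloor \omega N \rfloor$.
\item There is a path through $2n$ symbols, $n = \lfloor N^{1/3} \rfloor$, such that the checks of these symbols, with all their edges, form a tree. Indeed, reveal these $O(n)$ edges one at a time along the path. A cycle appears with probability $O(n^2/N) \to 0$.
\end{itemize}
Put the errors on the path and number its symbols from the middle outwards. Then $a - z$ equals $4$ at the two ends, equals $2$ inside the path, and is negative elsewhere. Thresholds $5$ and $4$ change nothing, and each pass with threshold $3$ removes only the two current ends. This takes $n$ passes, that is, about $N^{4/3}$ visits.
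\end{remark}

\section{Numerical results}

Table~\ref{tab::alpha} compares three lower estimates on the ratio of the decoding radius to $W^*$. The first two are those of \cite{FZ15}, given by Theorem~\ref{thm::main} for a single threshold and for all thresholds:
\[
\alpha^{(S)} = \frac{\ell + 2}{2(\ell + 1)}, \qquad
\alpha^{(M)} = \prod_{i=0}^{\ell-1} \frac{\ell + 3i + 2}{\ell + 3i + 3}.
\]
The third is $\alpha$ from Corollary~\ref{cor::all}. None of them depends on $q$ or on the rate. The gain of $\alpha$ over $\alpha^{(M)}$ is modest, and tends to about $2.5\%$ for large $\ell$.

\begin{table}[!t]
\caption{Estimates of the decoding radius in units of $W^*$}
\label{tab::alpha}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\ell$ & $\alpha^{(S)}$ & $\alpha^{(M)}$ & $\alpha$ \\
\hline
3 & 0.625 & 0.679 & 0.688 \\
5 & 0.583 & 0.660 & 0.672 \\
10 & 0.545 & 0.646 & 0.659 \\
20 & 0.524 & 0.638 & 0.652 \\
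$\infty$ & 0.500 & 0.630 & 0.645 \\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The multiple threshold theorem of Frolov and Zyablov follows from one subadditivity inequality and one decreasing quantity. The proof covers every sequence of thresholds and every regular code satisfying (\ref{eq::syndrome}). It also gives the radius $W^*/(1 + \gamma)$, which exceeds the earlier one when at least two thresholds are used. We do not claim that this radius is optimal.

\end{document}
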